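\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rema}[prop]{Remark}
\newtheorem{assu}[prop]{Assumption}

\newcommand{\PB}{P^{\mathrm{PB}}}
\newcommand{\Por}{\mathrm{P}^{\mathrm{or}}}
\newcommand{\Dbl}{\mathfrak{D}_{\mathrm{BL}}}
\newcommand{\Gs}{G^{\star}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\V}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of calibration for partially Bayes p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider many parallel tests whose nuisance parameters are modeled as draws from an unknown distribution, which in turn receives a prior. Ignatiadis and Ma showed that the resulting partially Bayes p-values become uniform under the null as the number of tests grows, provided that the posterior mean of the nuisance distribution is weakly consistent. We prove their theorem from Bayes' formula, P\'olya's theorem on distribution functions, and bounded convergence. The main observation is that the nuisance statistic of the unit under test can be held fixed while the other units learn the nuisance distribution, so no estimate has to be uniform in that statistic. The compactness, tightness and equicontinuity assumptions of the original theorem drop out, and calibration holds conditionally on all nuisance statistics. A short additional argument recovers the companion theorem for fixed nuisance parameters.
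\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider $n$ testing problems, the $i$-th of which has a primary parameter $\theta_i$, a nuisance parameter $\nu_i\in\V$, and null hypothesis $\theta_i=\theta_0$. Let $\Hn:=\{i:\theta_i=\theta_0\}$. Unit $i$ supplies a real test statistic $T_i$ and a nuisance statistic $U_i\in\mathcal U$ whose law depends on $\nu_i$ alone. \citet{IM}, henceforth IM, keep the $\theta_i$ fixed and work with the hierarchy
\begin{equation}
\label{eq:model}
(T_i,U_i)\mid\theta_i,\nu_i\;\overset{\mathrm{ind}}{\sim}\;p(t,u\mid\theta_i,\nu_i),
\qquad \nu_i\mid G\;\overset{\mathrm{iid}}{\sim}\;G,
\qquad G\sim\Pi .
\end{equation}
Writing $T_i'$ for a test statistic generated from \eqref{eq:model} with $\theta_i=\theta_0$, they define the partially Bayes p-value
\begin{equation}
\label{eq:pb}
\PB_i:=\Pi\big(|T_i'|\ge |t| \,\big|\, U_1,\dots,U_n\big)\Big|_{t=T_i}.
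\end{equation}

Their main calibration result (IM, Theorem 10) concerns data for which the $\nu_i$ are drawn from a fixed distribution $\Gs$, so that $\Pi$ is only a working prior. It states that if the posterior mean of $G$ is weakly consistent for $\Gs$, then under regularity conditions
\begin{equation}
\label{eq:goal}
\max_{i\in\Hn}\,\sup_{\alpha\in[0,1]}\big|\PP[\PB_i\le\alpha]-\alpha\big|\to0\quad\text{as }n\to\infty,
\end{equation}
with the amount of data per unit held fixed. Our purpose is to give a simpler proof of \eqref{eq:goal}.

\subsection{Motivation: One nuisance statistic at a time}
\label{subsec:motivation}

The p-value $\PB_i$ is a ratio of two integrals against $\Gh_{-i}$, the posterior mean of $G$ given the other units. Replacing $\Gh_{-i}$ by $\Gs$ gives an oracle p-value that is exactly uniform. The task is to control the effect of this replacement.

IM do so for all values of $U_i$ in a compact set at once.\footnote{Theorem numbers and descriptions of proofs refer to the December 2025 version of IM. We have not compared our argument with the supplement of the December 2026 revision, or with the supplement of \citet{LHI}.} They truncate $U_i$ by tightness and prove a perturbation inequality for ratios. For the numerator and again for the denominator, they build a finite net of Lipschitz functions using the Arzel\`a--Ascoli theorem. They then integrate a reciprocal density and take three successive limits. Two more lemmas convert the resulting $L_1$ approximation into \eqref{eq:goal}.

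These steps can be avoided. Since $U_i$ is independent of $\Gh_{-i}$ and has a law that does not change with $n$, we may fix $U_i=u$, let $n\to\infty$, and integrate over $u$ at the end. For fixed $u$, the two integrals converge by the definition of weak convergence. The final integration is harmless, however small the denominator may be, because two p-values differ by at most one.

\subsection{Summary of contributions}

After reviewing earlier work in Section~\ref{sec:related}, we state our results in Section~\ref{sec:calibration}. Theorem~\ref{theo:eb} contains Theorem 10 of IM, with weaker assumptions and a stronger conclusion. Theorem~\ref{theo:freq} contains their Theorem 13, in which the nuisance parameters are fixed. Section~\ref{sec:normal} checks the weaker assumptions for normal means with unrestricted variances. The theorems are proved in Supplement~\ref{sec:proofs}. The entire proof of \eqref{eq:goal} consists of Section~\ref{subsec:representation} and Supplements~\ref{subsec:lemma} and~\ref{subsec:proof_eb}, and it invokes no result of IM.

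\section{Related work}
\label{sec:related}

Placing a prior on nuisance parameters alone goes back to \citet{Brown} and \citet{Cox}. For known $G$, the p-values in \eqref{eq:pb} are the conditional predictive p-values of \citet{BB}. The hierarchical construction, its leave-one-out representation (Proposition~\ref{prop:loo} below), and the two theorems that we reprove are due to IM, and we keep their plan of comparing $\PB_i$ with an oracle.

The closest other results concern p-values that plug in a nonparametric maximum likelihood estimate of $G$. For normal means with unknown variances, \citet{IS} obtain rates of approximation to the oracle and deduce asymptotic uniformity conditional on the nuisance statistics. We borrow the conditional formulation, and the idea of deducing it from closeness of tail functions, from their work. \citet[Theorems 5--7]{LHI} pass from weak consistency to conditional uniformity, and also prove a compound guarantee, in a two-sample problem with variance ratios in a compact interval. \citet{LLGI} give rates in a Gaussian model with unknown biases. Each of these results is specific to its model. Our argument is general but gives no rate.

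Our method is also classical. Fixing the current observation, letting an independent estimate of the prior converge, and finishing by dominated convergence is how \citet{Robbins64} established asymptotic optimality of empirical Bayes rules; see also \citet{DZ}, and \citet{Datta} for posterior means under a hyperprior. Representing fixed parameters through a randomly chosen unit is standard in compound decision theory \citep{Robbins51,Zhang}. Our contribution is to observe that these devices, combined with P\'olya's theorem, yield the theorems of IM in full.

\section{Calibration: Two sampling frames}
\label{sec:calibration}

Following IM, we evaluate the p-values in \eqref{eq:pb} under two sampling schemes. In both, the $\theta_i$ are fixed and the units are independent.
\begin{itemize}
\item \textbf{Empirical Bayes frame:} the $\nu_i$ are iid from a fixed distribution $\Gs$.
\item \textbf{Frequentist frame:} the $\nu_i$ equal fixed values $\nu_1^\star,\dots,\nu_n^\star$, which may change with $n$.
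\end{itemize}
The symbols $\PP$ and $\EE$ refer to the frame under discussion. Let $p(u\mid\nu)$ be the density of $U_i$ with respect to a $\sigma$-finite measure $\lambda$, and let $\Por(t,u,\nu)$ be the null probability that $|T_i|\ge|t|$ given $U_i=u$ and $\nu_i=\nu$. As usual, both are jointly measurable. We need a single regularity assumption.

\begin{assu}[Pointwise regularity]
\label{assu:reg}
The space $\V$ is a separable metric space, and:
\begin{enumerate}
\item[(a)] for each $u$ and $\nu$, the null law of $T_i$ given $U_i=u$ and $\nu_i=\nu$ has no atoms;
\item[(b)] for each $t$ and $u$, the functions $\nu\mapsto p(u\mid\nu)$ and $\nu\mapsto\Por(t,u,\nu)$ are bounded and continuous.
\end{enumerate}
\end{assu}

\begin{rema}[The assumptions of IM imply Assumption~\ref{assu:reg}]
\label{rema:implies}
IM impose their Assumptions 1, 6, 7 and 9. The first makes the laws in (a) absolutely continuous, hence atomless. The second makes $\V$ a compact metric space, hence separable. The third makes the functions $\Por(t,u,\cdot)$ uniformly equicontinuous, hence continuous. The fourth makes $\{p(u\mid\cdot):u\in C\}$ uniformly bounded and equicontinuous for every compact $C$, and we take $C=\{u\}$. It also requires that the laws of $U_i$ be tight and that $\lambda$ be finite on compact sets. Restricting $\lambda$ to a countable union of compact sets carrying all these laws therefore makes it $\sigma$-finite.
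\end{rema}

Consistency is measured in the bounded Lipschitz distance $\Dbl(G,H)$, the supremum of $|\int\psi\,\dd G-\int\psi\,\dd H|$ over $1$-Lipschitz functions $\psi:\V\to[-1,1]$. On a separable metric space, $\Dbl$ metrizes weak convergence \citep[Theorem 11.3.3]{Dudley}.

\subsection{Representation through oracle p-values}
\label{subsec:representation}

For a distribution $G$ on $\V$, put
\[
f(u;G):=\int p(u\mid\nu)\,G(\dd\nu),\qquad
N(t,u;G):=\int\Por(t,u,\nu)\,p(u\mid\nu)\,G(\dd\nu),
\]
and $\Por(t,u,G):=N(t,u;G)/f(u;G)$, with the value $1$ if $f(u;G)=0$. For a null unit with $\nu_i\sim G$, the statistic $U_i$ has density $f(\cdot\,;G)$. Given $U_i=u$, where $f(u;G)>0$, the law of $|T_i|$ has tail function $\Por(\cdot,u,G)$. This law is a mixture of atomless laws and so is atomless. The probability integral transform gives
\begin{equation}
\label{eq:pit}
\Por(T_i,U_i,G)\mid U_i\;\sim\;\mathrm{Unif}[0,1]\qquad\text{if }\theta_i=\theta_0\text{ and }\nu_i\sim G .
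\end{equation}

Let $G_\Pi[u_1,\dots,u_m]$ be the posterior mean of $G$ under \eqref{eq:model} given $m$ nuisance statistics, and write $\Gh_{-i}:=G_\Pi[(U_j)_{j\ne i}]$. The next identity is Theorem 5(b$'$) of IM, which we derive for completeness.\footnote{If the prior predictive density vanishes at $(U_1,\dots,U_n)$, Bayes' formula does not define \eqref{eq:pb}. We then read \eqref{eq:loo} as the definition, with any fixed measurable version of $G_\Pi$. This agrees with IM, who use \eqref{eq:loo} for all data.}

\begin{prop}[Leave-one-out representation]
\label{prop:loo}
For every $i$,
\begin{equation}
\label{eq:loo}
\PB_i=\Por(T_i,U_i,\Gh_{-i}).
\end{equation}
\end{prop}

\begin{proof}
Let $\Pi_{-i}$ be the posterior of $G$ given $(U_j)_{j\ne i}$, whose mean is $\Gh_{-i}$. The units are independent given $G$, and $N$ and $f$ are linear in $G$. Hence Bayes' formula gives
\[
\Pi\big(|T_i'|\ge|t|\,\big|\,U_1,\dots,U_n\big)
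=\frac{\int N(t,U_i;G)\,\Pi_{-i}(\dd G)}{\int f(U_i;G)\,\Pi_{-i}(\dd G)}
=\frac{N(t,U_i;\Gh_{-i})}{f(U_i;\Gh_{-i})}.\qedhere
\]
\end{proof}

\subsection{Empirical Bayes frame}

By \eqref{eq:pit} and \eqref{eq:loo}, the calibration error given $U_1,\dots,U_n$ is at most the largest gap between the tail function that we use, $\Por(\cdot,U_i,\Gh_{-i})$, and the correct one, $\Por(\cdot,U_i,\Gs)$. Weak consistency closes this gap at each fixed value of $U_i$. This leads to the main theorem.

\begin{theo}[Calibration in the empirical Bayes frame]
\label{theo:eb}
Let Assumption~\ref{assu:reg} hold, let the $\nu_i$ be iid from $\Gs$, and suppose that
\begin{itemize}
\item[$(*)$] $\EE\big[\Dbl(G_\Pi[U_1,\dots,U_n],\Gs)\big]\to0$ as $n\to\infty$.
\end{itemize}
Then, whatever the primary parameters,
\begin{equation}
\label{eq:conditional}
\max_{i\in\Hn}\,\EE\bigg[\sup_{\alpha\in[0,1]}\big|\PP[\PB_i\le\alpha\mid U_1,\dots,U_n]-\alpha\big|\bigg]\to0\quad\text{as }n\to\infty .
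\end{equation}
In particular, \eqref{eq:goal} holds.
\end{theo}

Condition $(*)$ is exactly the consistency condition of IM. By Remark~\ref{rema:implies}, Theorem~\ref{theo:eb} implies their Theorem 10.

\subsection{Frequentist frame: Calibration on average}

When the nuisance parameters are fixed, the role of $\Gs$ passes to the empirical distributions
\[
G_n:=\frac1n\sum_{j=1}^n\delta_{\nu_j^\star},\qquad G_{n,-i}:=\frac1{n-1}\sum_{j\ne i}\delta_{\nu_j^\star}.
\]
A unit chosen at random has nuisance parameter distributed as $G_n$, so one expects calibration on average over the units. The new feature is that $G_n$ moves with $n$, which we handle by passing to a convergent subsequence.

\begin{theo}[Calibration in the frequentist frame]
\label{theo:freq}
Let Assumption~\ref{assu:reg} hold, let the sequence $(G_n)$ be tight, and suppose that
\begin{itemize}
\item[$(**)$] $\max_{i\le n}\EE\big[\Dbl(\Gh_{-i},G_{n,-i})\big]\to0$ as $n\to\infty$.
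\end{itemize}
Then the $\PB_i$ are asymptotic compound p-values, meaning that
\[
\sup_{\alpha\in[0,1]}\bigg(\frac1n\sum_{i\in\Hn}\PP[\PB_i\le\alpha]-\alpha\bigg)_+\to0\quad\text{as }n\to\infty .
\]
\end{theo}

Tightness is automatic for compact $\V$, and $(**)$ is again the condition of IM. Thus Theorem~\ref{theo:freq} implies their Theorem 13.

\section{Normal means with unrestricted variances}
\label{sec:normal}

The weaker assumptions matter in the first application of IM. Each unit has $K\ge2$ observations from $\mathrm N(\theta_i,\sigma_i^2)$, the null value is $\theta_0=0$, and $\nu_i=\sigma_i^2\in\V=(0,\infty)$. The statistic $T_i$ is $\sqrt K$ times the sample mean, and $U_i\in(0,\infty)$ is the sample variance. With $k=K-1$ and $x=ku/(2\sigma^2)$,
\[
\Por(t,u,\sigma^2)=2\Phi(-|t|/\sigma),\qquad
p(u\mid\sigma^2)=\frac{x^{k/2}e^{-x}}{u\,\Gamma(k/2)} ,
\]
where $\Phi$ is the standard normal distribution function. For fixed $t$ and $u$, both functions are bounded and continuous in $\sigma^2$, so Assumption~\ref{assu:reg} holds.

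In contrast, $\V$ is not compact and the laws of $U_i$ are not tight, so Assumptions 6 and 9 of IM fail. Shrinking $\V$ to a compact interval would exclude the Dirichlet process priors with inverse chi-squared base measure that they use. For any fixed prior $\Pi$, including these, Theorem~\ref{theo:eb} reduces calibration to the consistency condition $(*)$, which remains a hypothesis here as it does in IM.

\section{Conclusion}

Calibration of partially Bayes p-values follows from continuity of the oracle tail function in $G$, at the true nuisance distribution and at one value of the nuisance statistic at a time. Pointwise continuity is enough because the posterior calculation automatically leaves the tested unit out of the estimate of $G$.

\begin{thebibliography}{99}

\bibitem[Bayarri and Berger(2000)]{BB}
M.~J. Bayarri and J.~O. Berger. P values for composite null models. \emph{Journal of the American Statistical Association}, 95:1127--1142, 2000.

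\bibitem[Billingsley(1999)]{Billingsley}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem[Brown(1965)]{Brown}
M.~B. Brown. \emph{A Secondarily Bayes Approach to the Two-Means Problem}. PhD thesis, Princeton University, 1965.

\bibitem[Cox(1975)]{Cox}
D.~R. Cox. A note on partially Bayes inference and the linear model. \emph{Biometrika}, 62:651--654, 1975.

\bibitem[Datta(1991)]{Datta}
S.~Datta. On the consistency of posterior mixtures and its applications. \emph{Annals of Statistics}, 19:338--353, 1991.

\bibitem[Deely and Zimmer(1976)]{DZ}
J.~J. Deely and W.~J. Zimmer. Asymptotic optimality of the empirical Bayes procedure. \emph{Annals of Statistics}, 4:576--580, 1976.

\bibitem[Dudley(2002)]{Dudley}
R.~M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem[Ignatiadis and Ma(2025)]{IM}
N.~Ignatiadis and L.~Ma. Partially Bayes p-values for large scale inference. arXiv:2512.08847, 2025. Revised December 2026.

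\bibitem[Ignatiadis and Sen(2025)]{IS}
N.~Ignatiadis and B.~Sen. Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. \emph{Annals of Statistics}, 53, 2025. arXiv:2303.02887.

\bibitem[Ling et~al.(2025)]{LHI}
W.~Ling, W.~Hong, and N.~Ignatiadis. Empirical partially Bayes two sample testing. arXiv:2510.00432, 2025.

\bibitem[Ling et~al.(2026)]{LLGI}
W.~Ling, S.~Li, J.~Guan, and N.~Ignatiadis. Empirical Bayes rebiasing. arXiv:2605.08069, 2026.

\bibitem[Robbins(1951)]{Robbins51}
H.~Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 1951.

\bibitem[Robbins(1964)]{Robbins64}
H.~Robbins. The empirical Bayes approach to statistical decision problems. \emph{Annals of Mathematical Statistics}, 35:1--20, 1964.

\bibitem[van~der Vaart(1998)]{vdV}
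A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Zhang(2003)]{Zhang}
C.-H. Zhang. Compound decision theory and empirical Bayes methods. \emph{Annals of Statistics}, 31:379--390, 2003.

\end{thebibliography}

\appendix
\setcounter{equation}{0}
\setcounter{prop}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theprop}{S\arabic{prop}}

\section{Proofs}
\label{sec:proofs}

\subsection{An auxiliary lemma}
\label{subsec:lemma}

We use P\'olya's theorem: distribution functions that converge pointwise to a continuous distribution function converge uniformly \citep[Lemma 2.11]{vdV}. Define
\[
\Delta(u;H,G):=\sup_{t\in\mathbb R}\big|\Por(t,u,H)-\Por(t,u,G)\big|\in[0,1].
\]
By continuity in $t$, the supremum may be taken over the rationals, so $\Delta$ is measurable.

\begin{lemm}
\label{lemm:cont}
Let Assumption~\ref{assu:reg} hold, and fix $u$ and $G$ with $f(u;G)>0$. If $H_n$ are random distributions with $\Dbl(H_n,G)\to0$ in probability, then $\EE[\Delta(u;H_n,G)]\to0$.
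\end{lemm}

\begin{proof}
First let the $H_n$ be nonrandom, so that $H_n\to G$ weakly. The integrands defining $f$ and $N$ are bounded and continuous in $\nu$. Hence $f(u;H_n)\to f(u;G)>0$ and $N(t,u;H_n)\to N(t,u;G)$, and so $\Por(t,u,H_n)\to\Por(t,u,G)$ for every $t$. The limit is the tail function of an atomless law, so P\'olya's theorem gives $\Delta(u;H_n,G)\to0$.

Thus $H\mapsto\Delta(u;H,G)$ is continuous at $G$, where it vanishes. For random $H_n$ it follows that $\Delta(u;H_n,G)\to0$ in probability, and also in mean because $\Delta\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:eb}}
\label{subsec:proof_eb}

\begin{proof}
For $i\in\Hn$, put $Q_i:=\Por(T_i,U_i,\Gs)$ and $\Delta_i:=\Delta(U_i;\Gh_{-i},\Gs)$. By \eqref{eq:loo}, $|\PB_i-Q_i|\le\Delta_i$, so
\[
\{Q_i\le\alpha-\Delta_i\}\subseteq\{\PB_i\le\alpha\}\subseteq\{Q_i\le\alpha+\Delta_i\}.
\]
Given $U_1,\dots,U_n$, the quantity $\Delta_i$ is a constant, while $Q_i$ is uniform by \eqref{eq:pit} and independence of the units. Therefore
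\[
\sup_{\alpha\in[0,1]}\big|\PP[\PB_i\le\alpha\mid U_1,\dots,U_n]-\alpha\big|\le\Delta_i .
\]
The $U_j$ are iid with density $f(\cdot\,;\Gs)$, whatever the $\theta_j$. So $\Gh_{-i}$ is independent of $U_i$ and has the law of $H_n:=G_\Pi[U_1,\dots,U_{n-1}]$, which gives
\[
\EE[\Delta_i]=\int\EE\big[\Delta(u;H_n,\Gs)\big]\,f(u;\Gs)\,\lambda(\dd u).
\]
The right side does not depend on $i$. The expectation inside the integral is at most one, and by $(*)$ and Lemma~\ref{lemm:cont} it tends to zero wherever $f(u;\Gs)>0$. Bounded convergence proves \eqref{eq:conditional}, and \eqref{eq:goal} follows by averaging over $U_1,\dots,U_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:freq}}

Here we also use Prokhorov's theorem: a tight sequence of distributions on a metric space has a weakly convergent subsequence \citep[Theorem 5.1]{Billingsley}.

\begin{proof}
The law of $\PB_i$ does not depend on $\theta_j$ for $j\ne i$. Setting every $\theta_j$ equal to $\theta_0$ thus only adds nonnegative terms to the sum in the theorem, so we may assume that all units are null. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the data. By P\'olya's theorem, it suffices to show that $\PB_I$ converges in law to $\mathrm{Unif}[0,1]$. It is enough to show this along a further subsequence of any given subsequence, so by Prokhorov's theorem we may assume that $G_n\to G$ weakly for some distribution $G$.

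The pair $(T_I,U_I)$ is distributed as a null unit with nuisance parameter drawn from $G_n$. By \eqref{eq:pit}, $Q:=\Por(T_I,U_I,G_n)$ is uniform. Put
\[
e_n(u):=\max_{i\le n}\EE\big[\Delta(u;\Gh_{-i},G_n)\big]\in[0,1].
\]
By \eqref{eq:loo} and independence of $U_i$ and $\Gh_{-i}$,
\begin{equation}
\label{eq:compound}
\EE\big|\PB_I-Q\big|\le\frac1n\sum_{i=1}^n\int e_n(u)\,p(u\mid\nu_i^\star)\,\lambda(\dd u)=\int e_n(u)\,f(u;G_n)\,\lambda(\dd u).
\end{equation}

Fix $u$ with $f(u;G)>0$, and let $i_n$ attain the maximum in $e_n(u)$. Since $\Dbl(G_{n,-i},G_n)\le2/n$ for all $i$, condition $(**)$ gives $\Dbl(\Gh_{-i_n},G)\to0$ in probability. Hence, by Lemma~\ref{lemm:cont},
\[
e_n(u)\le\EE\big[\Delta(u;\Gh_{-i_n},G)\big]+\Delta(u;G_n,G)\to0 .
\]
Also $f(u;G_n)\to f(u;G)$, so Fatou's lemma yields
\[
\liminf_{n\to\infty}\int\{1-e_n(u)\}\,f(u;G_n)\,\lambda(\dd u)\ge\int f(u;G)\,\lambda(\dd u)=1 .
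\]
Each $f(\cdot\,;G_n)$ integrates to one, so the right side of \eqref{eq:compound} tends to zero. Thus $\PB_I-Q\to0$ in probability with $Q$ uniform, and $\PB_I$ converges in law to $\mathrm{Unif}[0,1]$ by Slutsky's lemma.
\end{proof}

\end{document}
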